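\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}

\newcommand{\F}{{\sf F}}
\newcommand{\E}{{\sf E}}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\so}{\widetilde{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\depth}{depth}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Sparse Block Projections Without Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block Krylov methods need an $n\times s$ block $v$ whose iterates
$v,Av,A^2v,\ldots$ span the whole space after about $m=n/s$ steps. We
ask how many steps are needed when $A$ is not preconditioned and one
fixed sparsity pattern for $v$, filled with generic values, must serve
every non-derogatory $A$. Suppose that $m\ge16$ and that the field has
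more than $n$ elements. For the best pattern with a constant number $c$
of entries per row, the answer is $n$ if $c\le2$ and
$\min(n,m^{1+1/(c-2)})$ if $c\ge3$, up to powers of $\log n$. To finish
in $O(m)$ steps, $\Theta(n\min(s,\log m))$ entries are necessary and
sufficient.
\end{abstract}

\section{Introduction}

Many algorithms for a sparse matrix $A\in\F^{n\times n}$ over a field
$\F$ begin by choosing a block $v\in\F^{n\times s}$ and forming
\[
 \Kry_D(A,v)=[\,v\mid Av\mid\cdots\mid A^{D-1}v\,].
\]
One wants this matrix to have rank $n$ for $D$ close to $m=n/s$, and one
wants $v$ to be as cheap to apply as $A$. Eberly, Giesbrecht, Giorgi,
Storjohann and Villard \cite{E06} showed the value of having both. With
such an \emph{efficient block projection}, a step of Dixon's $p$-adic
lifting \cite{Dixon} costs $\so(n^{1.5})$ operations, where $\so$ omits
powers of $\log n$.

The block proposed in \cite{E06} has a fixed pattern with one entry in
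each row. Lemma~2.3 of that paper shows that it can fail for a matrix
with distinct eigenvalues, and Question~2.2 asks whether a diagonal
preconditioner always repairs it. The same authors later constructed
efficient block projections over fields with more than $n(n+1)$ elements
\cite{E07}, by combining diagonal scaling with Toeplitz or butterfly
preconditioners. Later algorithms for inversion and Smith forms also
precondition \cite{CK22,Gie26}. Over the reals, Peng and Vempala
\cite{PV} perturb the matrix and draw the pattern at random. In control
theory, sparse blocks have been sought for one given matrix \cite{Ols}.

A dense block needs none of this. It works for every non-derogatory
matrix, that is, every matrix whose minimal and characteristic
polynomials agree. The counterexample in \cite{E06} therefore suggests a
question that does not appear to have been studied. \emph{If there is no
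preconditioner, and a single pattern with $c$ entries per row must serve
all non-derogatory matrices, how many Krylov steps are needed?} We call
this number the depth of the pattern.

We determine the best possible depth up to logarithmic factors. For
$m\ge16$, $|\F|>n$ and constant $c$, it is $n$ when $c\le2$, and
\[
 \min\bigl(n,\;m^{1+1/(c-2)}\bigr)\qquad\text{when } c\ge3
\]
(Theorem~\ref{thm:tradeoff}). At the blocking factor $s=\sqrt n$ of
\cite{E06} this reads as follows.
\begin{center}
\begin{tabular}{|l||c|c|c|c|c|c|c|}
\hline
entries per row & 1 & 2 & 3 & 4 & 5 & 6 & $\Theta(\log n)$\\
\hline
exponent of $n$ in the depth & 1 & 1 & 1 & $3/4$ & $2/3$ & $5/8$ & $1/2$\\
\hline
\end{tabular}
\end{center}
At both ends the bounds are tight up to constants. The pattern of
\cite{E06} has depth $\Theta(n)$, which is no better than a single
vector. On the other hand, some pattern with at most
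$\lceil\log_2m\rceil+9$ entries per row has depth at most $96m$, and
every pattern of depth $O(m)$ has $\Omega(n\min(s,\log m))$ entries. The
upper bounds hold over every field. The lower bounds use matrices with
distinct eigenvalues that can be applied to a vector in $O(n)$
operations, although they may have many non-zero entries.

The main step is Theorem~\ref{thm:main}, which bounds the depth of any
pattern that is an expander. There is no union bound over matrices. As
in the Grauert--M\"ulich theorem on vector bundles \cite{OSS}, the
starting point is that a generic degeneracy must survive first-order
perturbation. We use this to turn a vector that annihilates the Krylov
space into a family of rational functions, and then show that expansion
leaves no room for their poles.

Section~\ref{sec:square} treats depth exactly $m$. For $m\ge2$, a fixed
pattern then needs a row with $\Omega(s^{1/3})$ entries, whereas a random
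pattern with $\so(n)$ entries is likely to work for any one
non-derogatory matrix. Section~\ref{sec:inverse} shows that depth $O(m)$
is enough for the original application: one fixed pattern gives the
structured inverse of \cite{E06}, at the same cost per vector, for every
non-singular matrix over a large enough field.

\section{Block projections with a fixed pattern}

We use the following notation throughout.
\begin{itemize}
\item $n=ms$, and a \emph{pattern} is a set $\Pi$ of positions $(k,j)$
  in an $n\times s$ matrix.
\item For a set $X$ of rows, $\Gamma(X)$ is the set of columns in which
  some row of $X$ has an entry. We write $\Gamma(k)$ for $\Gamma(\{k\})$.
\item The \emph{generic block} $v_\Pi$ has distinct indeterminates in the
  positions of $\Pi$ and zeros elsewhere. We let $\E$ be the algebraic
  closure of the field that they generate over $\F$.
\item $\depth(\Pi)$ is the least $D$ such that $\Kry_D(A,v_\Pi)$ has rank
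  $n$ for every non-derogatory $A\in\F^{n\times n}$, or $\infty$ if there
  is none.
\end{itemize}
A minor of $\Kry_D(A,v_\Pi)$ has degree at most $n$ in the
indeterminates. By the Schwartz--Zippel lemma, substituting random values
from a finite set $S\subseteq\F$ preserves the rank with probability at
least $1-n/|S|$. By Hall's theorem, a submatrix of $v_\Pi$ has independent
rows if every set of its rows meets at least as many of its columns.

Clearly $\depth(\Pi)\ge m$. If no row of $\Pi$ is empty, then
$\depth(\Pi)\le n$. Otherwise the range of some $\Kry_n(A,v_\Pi)$ would
be a proper invariant subspace, so a left eigenvector $\ell$ of $A$ would
satisfy $\ell v_\Pi=0$. Since $A$ is non-derogatory, $\ell$ can be scaled
to be algebraic over $\F$, and then $\ell v_\Pi=0$ forces $\ell=0$.

\subsection{Perturbation and expansion}

We work a little more generally, with $B\in\F^{n'\times n'}$ and
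$G\in\F^{n'\times n}$. The main case is $B=A$, $G=I$. If $v$ has columns
$v_1,\ldots,v_s$, we view $\Kry_D(B,Gv)$ as the map
\[
 y\longmapsto\sum_{j=1}^s y_j(B)\,Gv_j
\]
on vectors $y\in\E[x]^s$ of degree less than $D$. The first lemma is an
instance of a standard fact about spaces of matrices of bounded rank
\cite{Fla}.

\begin{lem}\label{lem:perturb}
Let $K=\Kry_D(B,Gv_\Pi)$ and $Ky=0$. If $y_j(B)Ge_k\notin\range K$, then
adding $(k,j)$ to $\Pi$ increases the rank of $K$. In particular,
$y_j(B)Ge_k\in\range K$ for every $(k,j)\in\Pi$.
\end{lem}

\begin{proof}
Adding a new indeterminate $\tau$ to entry $(k,j)$ of $v_\Pi$ replaces
$K$ by $K+\tau K'$, where $K'y=y_j(B)Ge_k$. Let $Kz_1,\ldots,Kz_q$ be a
basis of $\range K$. The range of $K+\tau K'$ contains the vectors
$(K+\tau K')z_i$ and $\tau^{-1}(K+\tau K')y=K'y$. These are independent
at $\tau=0$, hence over $\E(\tau)$. Finally, $K+\tau K'$ is a
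specialization of the generic Krylov matrix for $\Pi\cup\{(k,j)\}$.
\end{proof}

For $0<\eta\le1$, call $\Pi$ \emph{$(L,\eta)$-expanding} if
$|\Gamma(X)|\ge(1+\eta)|X|$ for every set $X$ of at most $L$ rows.
Deleting a few columns of such a pattern damages only a few rows. This
closure argument is familiar from proof complexity \cite{AR}.

\begin{lem}\label{lem:closure}
Let $\Pi$ be $(L,\eta)$-expanding, let $1\le r\le\eta L/3$ be an integer,
and let $I$ be a set of at most $r$ columns. There is a set $X_0$ of at
most $L$ rows such that, with $\bar I=I\cup\Gamma(X_0)$, every non-empty
set $X$ of at most $2r$ rows outside $X_0$ satisfies
$|\Gamma(X)\setminus\bar I|>|X|$.
\end{lem}

\begin{proof}
Take $X_0$ as large as possible subject to $|X_0|\le L$ and
$|\Gamma(X_0)\setminus I|\le|X_0|$. Then $(1+\eta)|X_0|\le|X_0|+r$, so
$|X_0|\le r/\eta$. For $X$ as stated we have $|X\cup X_0|\le3r/\eta\le L$.
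By maximality,
\[
 |\Gamma(X_0)\setminus I|+|\Gamma(X)\setminus\bar I|
 =|\Gamma(X\cup X_0)\setminus I|>|X_0|+|X|.\qedhere
\]
\end{proof}

\subsection{A positive result for expanding patterns}

\begin{thm}\label{thm:main}
Let $\Pi$ be $(L,\eta)$-expanding, let $1\le r\le\eta L/3$ be an integer,
and put $d=\lceil n/r\rceil$. Let $\F$ be any field, let
$B\in\F^{n'\times n'}$ have at most $r$ non-trivial invariant factors,
and let $G\in\F^{n'\times n}$ have rank $n'$. Then $\Kry_{2d}(B,Gv_\Pi)$
has rank $n'$. In particular, $\depth(\Pi)\le2\lceil n/r\rceil$.
\end{thm}

\begin{proof}
Write $v=v_\Pi$, and let $\ell\in\E^{1\times n'}$ satisfy
$\ell\,\Kry_{2d}(B,Gv)=0$. We show that $\ell=0$.

\medskip\noindent\emph{Step 1: short relations.}
The vectors $y\in\E[x]^s$ with $\sum_jy_j(B)Gv_j=0$ form a free module of
rank $s$. The quotient of $\E[x]^s$ by this module is isomorphic to the
$B$-invariant subspace $M\subseteq\E^{n'}$ generated by $Gv$. Let
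$Y\in\E[x]^{s\times s}$ be a column-reduced basis of the module, so that
its column degrees sum to $\deg\det Y=\dim M\le n$ \cite[\S6.3]{Kai}.
Call a column of $Y$ \emph{short} if its degree is less than $d$, and
\emph{long} otherwise. At most $r$ columns are long. For $\lambda\in\E$
define
\begin{align*}
 I&=\{j: y_j=0\text{ for every short column }y\},\\
 I_\lambda&=\{j: y_j(\lambda)=0\text{ for every short column }y\}.
\end{align*}
The rows of $Y$ indexed by $I$ are independent and are supported on the
long columns, so $|I|\le r$. The rows of $Y(\lambda)$ indexed by
$I_\lambda$ are also supported on the long columns, so they have rank at
most $r$. The corank of $Y(\lambda)$ is
\[
 \dim M/(B-\lambda)M=\dim\bigl(M\cap\ker(B-\lambda)\bigr)\le r.
\]
Hence
\begin{equation}\label{eq:small}
 |I_\lambda|\le2r\qquad\text{for every }\lambda\in\E .
\end{equation}

\medskip\noindent\emph{Step 2: a rational function for each row.}
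For each row $k$ of $\Pi$ consider the series
\[
 h_k=\sum_{i\ge0}(\ell B^iGe_k)\,x^{-i-1}.
\]
We write $O(x^{-a})$ for a series in which only exponents at most $-a$
occur. Let $y$ be a short column and let $j\in\Gamma(k)$. For $0\le i<d$
the vector $x^iy$ lies in the kernel of $\Kry_{2d}(B,Gv)$. By
Lemma~\ref{lem:perturb}, $\ell B^iy_j(B)Ge_k=0$. This scalar is the
coefficient of $x^{-i-1}$ in $y_jh_k$, so
\[
 y_jh_k=p+O(x^{-d-1})
\]
for a polynomial $p$. If $y_j\ne0$, then $\deg p<\deg y_j$.

Suppose that another short column $y'$ and index $j'\in\Gamma(k)$ give
the polynomial $p'$. Then $y'_{j'}p-y_jp'$ is a polynomial and is
$O(x^{-2})$, so it is zero. Therefore, whenever
$\Gamma(k)\not\subseteq I$, the strictly proper fraction $\rho_k=p/y_j$
is the same for all choices with $y_j\ne0$. For every short $y$ and every
$j\in\Gamma(k)$ it satisfies
\begin{equation}\label{eq:rho}
 y_j\rho_k\in\E[x],\qquad y_j(h_k-\rho_k)=O(x^{-d-1}).
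\end{equation}

Now fix $j\notin I$ and a short $y$ with $y_j\ne0$. Then $\rho_k$ is
defined for every row $k$ with an entry in column $j$. The hypothesis on
$\ell$ gives $\sum_kv_{kj}h_k=O(x^{-2d-1})$. By \eqref{eq:rho},
$y_j\sum_kv_{kj}\rho_k$ is a polynomial and is $O(x^{-d-1})$. We obtain
the exact identity
\begin{equation}\label{eq:exact}
 \sum_{k:\,(k,j)\in\Pi}v_{kj}\,\rho_k=0\qquad\text{for every }j\notin I.
\end{equation}

\medskip\noindent\emph{Step 3: excluding poles.}
Apply Lemma~\ref{lem:closure} to $I$ to obtain $X_0$ and $\bar I$. Every
row $k\notin X_0$ has an entry outside $\bar I$, so $\rho_k$ is defined.
Suppose that one of these functions has a pole $\lambda\in\E$. Let $X$ be
the set of rows outside $X_0$ for which the order of the pole at
$\lambda$ is largest. For $k\in X$, let $\gamma_k\ne0$ be the leading
Laurent coefficient of $\rho_k$ at $\lambda$.

By \eqref{eq:rho} we have $\Gamma(X)\subseteq I_\lambda$, so
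$|\Gamma(X)|\le2r$ by \eqref{eq:small}. Any $2r$ rows meet more than $2r$
columns, and hence $|X|<2r$. A column $j\notin\bar I$ has no entry in
$X_0$, so \eqref{eq:exact} gives
\[
 \sum_{k\in X}\gamma_kv_{kj}=0\qquad\text{for every }j\notin\bar I.
\]
By Lemma~\ref{lem:closure} and Hall's theorem, however, the rows $X$ of
$v$ remain independent when the columns $\bar I$ are deleted. This is a
contradiction.

For $k\notin X_0$ the function $\rho_k$ is thus strictly proper and has
no pole, so it is zero. By \eqref{eq:rho}, $h_k=O(x^{-d-1})$, and in
particular $\ell Ge_k=0$. So $\ell G$ is supported on $X_0$. We also have
$\ell Gv=0$, and the rows $X_0$ of $v$ are independent because
$|X_0|\le L$. Hence $\ell G=0$, and $\ell=0$.
\end{proof}

\subsection{Constructing expanding patterns}

The usual counting argument supplies the patterns. The random choice is
made once, and does not refer to the matrix or to the field.

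\begin{lem}\label{lem:random}
Let $c\ge3$, $0<\eta\le1/2$ and $p_0=(64m)^{-1/(c-2-\eta)}$. Let each row
choose $c$ columns independently and uniformly, with repetition allowed.
With probability at least $1/2$, the resulting pattern is
$(p_0s/2,\eta)$-expanding.
\end{lem}

\begin{proof}
For $1\le t\le p_0s/2$ put $p=(1+\eta)t/s\le p_0$. The probability that
some $t$ rows meet at most $ps$ columns is at most
\[
 \binom nt\binom s{\lfloor ps\rfloor}p^{ct}
 \le\Bigl(\frac{en}t\Bigr)^t\Bigl(\frac ep\Bigr)^{(1+\eta)t}p^{ct}
 =\Bigl((1+\eta)e^{2+\eta}\,m\,p^{c-2-\eta}\Bigr)^t\le3^{-t}.
\]
These bounds sum to at most $1/2$.
\end{proof}

\begin{cor}\label{cor:upper}
Let $m\ge2$. The following hold over every field.
\begin{enumerate}
\item[(a)] For $c\ge3$, some pattern with at most $c$ entries per row has
  depth $O(\min(n,\,m^{1+1/(c-2)}\log m))$.
\item[(b)] Some pattern $\Pi^*$ with at most $\lceil\log_2m\rceil+9$
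  entries per row is $(s/4,1/2)$-expanding and has depth at most $96m$.
\end{enumerate}
\end{cor}

\begin{proof}
The patterns of Lemma~\ref{lem:random} have no empty row, so their depth
is at most $n$.

For (a), take $\eta=1/\log_2(64m)$. Then
$1/p_0\le4(64m)^{1/(c-2)}\le256\,m^{1/(c-2)}$. If
$r=\lfloor\eta p_0s/6\rfloor$ is positive, apply Theorem~\ref{thm:main}.
If not, then $n=O(m^{1+1/(c-2)}\log m)$.

For (b), take $\eta=1/2$ and $c=\lceil\log_2m\rceil+9$, so that
$p_0\ge1/2$. If $s\ge24$, apply Theorem~\ref{thm:main} with
$r=\lfloor s/24\rfloor\ge s/48$. If $s<24$, then $n<24m$.
\end{proof}

\section{Lower bounds on the depth}

In this section $|\F|>n$.

\subsection{Constructing difficult matrices}

We start from a diagonal matrix with repeated eigenvalues and separate
them by a perturbation of small rank. This is pole placement
\cite{Kai}; the effect of such perturbations on invariant factors is also
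used in \cite{Vil}. We write $w[X]$ for the rows of $w$ indexed by $X$.

\begin{lem}\label{lem:hard}
Let $X_1,\ldots,X_q$ partition the rows into classes of size at most $r$.
There is an $A\in\F^{n\times n}$, with any prescribed eigenvalues in
$\F$, which can be applied to a vector in $O(n)$ operations and satisfies
\[
 \rank\Kry_D(A,w)\le rD+\sum_{a=1}^q\rank w[X_a]
\]
for every $D$ and every block $w$ over an extension of $\F$.
\end{lem}

\begin{proof}
Let $\Lambda$ be diagonal, with entries $\lambda_k$ that are equal within
each class and distinct between classes. Split the rows into at most $r$
layers, each containing at most one row of each class. On a layer $Z$ the
$\lambda_k$ are distinct. So for any monic $\chi$ of degree $|Z|$ there
is a vector $b_Z=(b_k)_{k\in Z}$ with
\[
 \frac{\chi(x)}{\prod_{k\in Z}(x-\lambda_k)}
 =1-\sum_{k\in Z}\frac{b_k}{x-\lambda_k},
\]
and then $\Lambda_Z+\mathbf1_Zb_Z^T$ has characteristic polynomial
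$\chi$. Let $A$ be the direct sum of these matrices, with the prescribed
eigenvalues distributed among the layers.

Let $P$ have the indicator vectors of the layers as its columns. Since
$\range(A-\Lambda)\subseteq\range P$, induction on $D$ gives
\[
 \range\Kry_D(A,w)\subseteq\range\Kry_D(\Lambda,P)+\range\Kry_D(\Lambda,w).
\]
The first summand has dimension at most $rD$. The second lies in the
direct sum of the ranges of the $w[X_a]$.
\end{proof}

Choose the eigenvalues distinct and non-zero. If $X_1,\ldots,X_q$ are any
disjoint sets of at most $r$ rows each, we can complete them to a
partition with singletons and conclude that
\begin{equation}\label{eq:pack}
 \depth(\Pi)\ge\frac1r\sum_{a=1}^q\bigl(|X_a|-|\Gamma(X_a)|\bigr).
\end{equation}
We call $|X|-|\Gamma(X)|$ the \emph{surplus} of $X$.

For a pattern with one entry per row, pair up rows that use the same
column. There are at least $(n-s)/2$ pairs, each of surplus one, so
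\begin{equation}\label{eq:one}
 \depth(\Pi)\ge(n-s)/4 .
\end{equation}
It was suggested in \cite{E06} that algebraic independence of the
eigenvalues might suffice for their pattern. Since the eigenvalues in
Lemma~\ref{lem:hard} are arbitrary, no condition on the spectrum alone
suffices in general.

\subsection{Finding rows with a surplus}

To apply \eqref{eq:pack}, we sample a set of columns and look for short
cycles in what remains. Arguments of this type occur in lower bounds for
data structures; see \cite{AF}.

\begin{lem}\label{lem:cycles}
Put $\beta=4\lfloor\log_2s\rfloor+6$. Among more than $3s$ rows with at
most two entries each, there is a set of at most $\beta$ rows with
positive surplus.
\end{lem}

\begin{proof}
An empty row will do by itself. Otherwise view the rows as edges,
possibly loops or parallel edges, on $s$ vertices. Repeatedly delete a
vertex that lies in at most three edges, along with those edges. A
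non-empty graph remains in which each vertex lies in at least four edges.

Let $B_i$ be the ball of radius $i$ about one of its vertices. At least
$2|B_i|$ edges lie inside $B_{i+1}$. The balls cannot double in size
$h=\lfloor\log_2s\rfloor+1$ times in succession, so some ball of radius
at most $h$ has more edges than vertices. It therefore has two edges
outside a breadth-first tree. Take these two edges and the tree paths
from the root to their endpoints. This gives at most $4h+2=\beta$ edges,
with one more edge than vertices.
\end{proof}

\begin{prop}\label{prop:lower}
Let $m\ge16$ and $c\ge2$, and suppose that at least $n/2$ rows of $\Pi$
have at most $c$ entries. Put
\[
 t_i=\max\Bigl(2c,\ \bigl\lceil2s(16/m)^{1/(c-i)}\bigr\rceil\Bigr)
 \qquad(i=1,2),
\]
except that $t_2=4$ when $c=2$. Then
\[
 \depth(\Pi)\ge\frac n{16t_1}\qquad\text{and}\qquad
 \depth(\Pi)\ge\frac n{16\beta^2t_2}.
\]
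\end{prop}

\begin{proof}
Call a row \emph{light} if it has at most $c$ entries. We remove disjoint
sets of light rows for as long as at least $n/4$ light rows remain. At
least $n/4$ rows are removed in all. If $2c\le t\le s$ and $b\le c$, a
random set $I$ of $t$ columns contains a given set of at most $b$ columns
with probability at least $(t/2s)^b$.

For the first bound let $t=t_1$. We may assume $t\le s$, since otherwise
the bound is less than $m$. Some $I$ of size $t$ contains all the entries
of at least
\[
 \frac n4\Bigl(\frac t{2s}\Bigr)^c
 =\frac{mt}8\Bigl(\frac t{2s}\Bigr)^{c-1}\ge2t
\]
of the remaining light rows. Remove $2t$ of them; their surplus is at
least $t$. The total surplus removed is at least $n/8$, and
\eqref{eq:pack} applies with $r=2t$.

For the second bound let $t=t_2$. For the same reason we may assume
$2t\beta\le s$. For some $I$ of size $t$, at least
$(n/4)(t/2s)^{c-2}\ge4s$ of the remaining light rows have at most two
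entries outside $I$. Ignore the columns in $I$ and apply
Lemma~\ref{lem:cycles} $2t$ times to obtain disjoint sets. More than $3s$
rows are available each time. The union $X$ of these sets has at most
$2t\beta$ rows, and $|\Gamma(X)|\le t+(|X|-2t)$. Remove $X$, whose
surplus is at least $t$. The total surplus removed is at least
$n/(8\beta)$, and \eqref{eq:pack} applies with $r=2t\beta$.
\end{proof}

\subsection{The trade-off between sparsity and depth}

\begin{thm}\label{thm:tradeoff}
Let $n=ms$ with $m\ge16$, and let $|\F|>n$. Let $\Delta_c$ be the least
depth of a pattern with at most $c$ entries per row.
\begin{enumerate}
\item[(a)] $\Delta_1=\Theta(n)$, and $\Omega(n/\log^2n)\le\Delta_2\le n$.
\item[(b)] For $c\ge3$,
\[
 \Omega\!\left(\frac{\min(n/c,\ m^{1+1/(c-2)})}{\log^2n}\right)
 \le\Delta_c\le O\!\left(\min\bigl(n,\ m^{1+1/(c-2)}\log m\bigr)\right).
\]
\item[(c)] For each constant $\kappa\ge96$, the least number of entries
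  in a pattern of depth at most $\kappa m$ is $\Theta(n\min(s,\log m))$.
\end{enumerate}
\end{thm}

\begin{proof}
A pattern with an empty row has infinite depth, as a diagonal $A$ shows.
Parts (a) and (b) now follow from \eqref{eq:one}, the second bound of
Proposition~\ref{prop:lower}, and Corollary~\ref{cor:upper}(a). The upper
bound in (c) is Corollary~\ref{cor:upper}(b).

For the lower bound in (c), let $\depth(\Pi)\le\kappa m$ and put
$c=\lfloor2|\Pi|/n\rfloor\ge2$. At least half the rows have at most $c$
entries, so $t_1\ge s/(16\kappa)$. If $t_1=2c$, then $c\ge s/(32\kappa)$.
Otherwise $2s(16/m)^{1/(c-1)}\ge t_1/2$, which gives
$c\ge1+\log(m/16)/\log(64\kappa)$.
\end{proof}

\section{Square Krylov matrices}\label{sec:square}

The definition in \cite{E06} requires the square matrix $\Kry_m(A,v)$ to
be non-singular. A fixed pattern with short rows cannot guarantee this.

\begin{prop}
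Let $m\ge2$, $|\F|>n$ and $s>288c^3$. Every pattern with at most $c$
entries per row has depth greater than $m$.
\end{prop}

\begin{proof}
At least $s/2$ columns have at most $2cm$ entries. Choose a random set
$J$ of $t=24c$ of them. The expected number of rows that meet $J$ more
than once is at most $n\binom c2(2t/s)^2\le48c^3mt/s<mt/6$. Fix a $J$ for
which the number is less than $mt/6$.

For each $j\in J$, split the rows that meet $J$ only in $j$ into at most
$\lceil m/2\rceil\le2m/3$ classes of size at most $4c$. Make every other
row a singleton. Let $w$ consist of the columns $J$ of $v_\Pi$.
Lemma~\ref{lem:hard} gives an $A$ with distinct eigenvalues and
\[
 \rank\Kry_m(A,w)<4cm+2mt/3+mt/6=mt .
\]
So the columns of $\Kry_m(A,v_\Pi)$ are dependent.
\end{proof}

The situation changes if the matrix is fixed before the pattern is drawn.
We use columns of increasing density, as in Wiedemann's sparse
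preconditioner \cite{Wie}.

\begin{prop}
Let $s\ge2$ and let $A\in\F^{n\times n}$ be non-derogatory, over any
field. Let the last two columns of $\Pi$ be full. For $j\le s-2$, place
the entries of column $j$ by
$\lceil(2m+8\ln4s)\,s/(s-j-1)\rceil$ independent uniform draws of a row.
Then $|\Pi|=O((n+s\log s)\log s)$, and $\Kry_m(A,v_\Pi)$ is non-singular
with probability at least $3/4$.
\end{prop}

\begin{proof}
The size bound is a harmonic sum. Suppose that the first $j-1$ columns
give rank $(j-1)m$, and insert the entries of column $j$ one at a time.
Let $K$ be the current Krylov matrix of the first $j$ columns. If
$\rank K<jm$, then $Ky=0$ for some $y$ with $y_j\ne0$. As $A$ is
non-derogatory, $\rank y_j(A)>n-m$. So $y_j(A)e_k\notin\range K$ for more
than $(s-j-1)m$ rows $k$. By Lemma~\ref{lem:perturb}, drawing any of
these rows increases the rank.

For $j\le s-2$, each draw thus succeeds with conditional probability at
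least $(s-j-1)/s$ until the rank is $jm$, and $m$ successes suffice. By
Chernoff's bound the column fails with probability at most $1/(4s)$.

For a full column $j$, Lemma~\ref{lem:perturb} gives
$\range y_j(A)\subseteq\range K$. When $j=s-1$ this contradicts the count
above. When $j=s$, the generic column $v_s$ is cyclic, so every vector
has the form $f(A)v_s$. Dividing $f$ by $y_s$ shows that this vector lies
in $\range K$, which contradicts $\rank K<n$.
\end{proof}

Apply this to $A$ and to $A^T$, and substitute random values from a large
enough field. The result is an efficient block projection in the exact
sense of \cite{E06}, with the identity as preconditioner. For an
arbitrary non-singular $A$ a diagonal preconditioner $R$ is enough,
because $AR$ is non-derogatory for generic $R$ \cite[\S4]{Chen}.

\section{A structured inverse without preconditioning}\label{sec:inverse}

We return to the fixed pattern $\Pi^*$ of Corollary~\ref{cor:upper}, and
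drop all assumptions on the invariant factors. The formula below adapts
the factorization of the inverse in \cite[Lemma~3.1]{E06}.

\begin{thm}
Let $m\ge2$ and $s\ge24$, and let $A\in\F^{n\times n}$ be non-singular.
Let $v$ and $u^T$ have pattern $\Pi^*$, with entries chosen independently
and uniformly from a set of at least $4n$ elements of $\F$. With
probability at least $1/2$, they yield a representation of $A^{-1}$ that
can be applied to any vector with $O(m)$ products by $A$ and
$\so(n(m+s))$ further operations in $\F$.
\end{thm}

\begin{proof}
Let $r=\lfloor s/24\rfloor$ and $D=2\lceil n/r\rceil\le96m$. Let $g$ be
the $(r+1)$st largest invariant factor of $A$, or $1$ if there is none.
Then $\deg g<D$ and $g(0)\ne0$. The restriction of $A$ to
$N=\range g(A)$ has at most $r$ non-trivial invariant factors. Apply
Theorem~\ref{thm:main} to this restriction with $G=g(A)$, and do the same
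for $A^T$. With probability at least $1/2$, the columns of
$g(A)\Kry_D(A,v)$ span $N$, and the rows of $\Kry_D(A^T,u^T)^Tg(A)$ span
the row space of $g(A)$.

Scan the vectors $g(A)A^iv_j$ in lexicographic order of $(i,j)$, keeping
those that are independent of their predecessors. If $(i,j)$ is
discarded, so is $(i+1,j)$. We obtain lengths $d_j\le D$ such that
$g(A)V$ is a basis of $N$, where $V$ has columns $A^iv_j$ for $i<d_j$,
grouped by $j$. Construct $U$ from the rows of $u$ in the same way. If
$Ug(A)w=0$ then $g(A)w=0$, so $U$ is injective on $N$. Hence
$H=UAg(A)V$ is non-singular, and $A^{-1}$ agrees with $g(A)VH^{-1}U$ on
$N$. With the polynomial $f=(g(0)-g)/(g(0)x)$ we have
\[
 A^{-1}=f(A)+g(0)^{-1}\,g(A)\,VH^{-1}U\,g(A),
\]
where the second term is absent if $N=0$.

By Horner's rule, each of $f(A)$, $g(A)$, $U$ and $V$ can be applied with
at most $D$ products by $A$ and $O(Dn\log m)$ other operations. The
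matrix $H$ is an array of at most $s\times s$ Hankel blocks. If $Z$ is
the lower shift matrix, then $Z^TH-HZ$ is supported on $s$ rows and $s$
columns. It follows that $H^{-1}-ZH^{-1}Z$ has rank at most $2s+1$.
Writing it as $\sum_qa_qb_q^T$ gives, as in \cite{KKM},
\[
 H^{-1}=\sum_q\sum_{i\ge0}(Z^ia_q)(b_q^TZ^i).
\]
Each inner sum is a Toeplitz matrix times a Hankel matrix. Fast
polynomial multiplication \cite{CK91} therefore applies $H^{-1}$ in
$\so(ns)$ operations.
\end{proof}

When $s=\sqrt n$ and a product by $A$ costs $\so(n)$ operations, this is
the bound $\so(n^{1.5})$ per lifting step of \cite{E06,E07}. The
representation can be found by elimination in polynomially many
operations. We have not optimized this step, and we claim no new exponent
for system solving.

\section*{Concluding remarks}

A logarithmic number of entries per row can take the place of the
preconditioner, and Theorem~\ref{thm:tradeoff} measures what is lost with
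fewer. The results are theoretical: the constants have not been tuned and
we report no experiments.

Two questions about square Krylov matrices remain. We do not know whether
a fixed pattern with $\so(n)$ entries, necessarily including some long
rows, can have depth exactly $m$. We have also not settled Question~2.2
of \cite{E06}, which concerns one entry per row together with a diagonal
preconditioner. By \eqref{eq:one}, even a version of it that allows
$O(m)$ steps cannot be deduced from the eigenvalues of the preconditioned
matrix alone.

\end{document}
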